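# A Tight Worst-Case Bound for Linear Relaxations of the Team Orienteering Arc Routing Polyhedron on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The polyhedral approach to the Team Orienteering Arc Routing Problem (TOARP) works with the polyhedron $\mathcal P$ obtained by dropping the time limits of the $K$ vehicles. We ask how well $\mathcal P$ can be approximated, measuring a relaxation by its worst ratio over nonnegative traversal costs that may depend on the vehicle. On networks in which every cycle contains the depot, the basic formulation has linear size and ratio at most $K$.

We prove that this is best possible. For every fixed $K\ge2$ and $1\le\alpha<K$, there are such networks on which every linear program with ratio $\alpha$, even with additional variables, has at least $2^{|A|^\delta}$ inequalities. Here $A$ is the arc set and $\delta=\delta(K,\alpha)>0$. This result is unconditional. Under the Unique Games Conjecture, approximation within $\alpha$ is also NP-hard. Earlier results give only the threshold $K/2$. On arbitrary networks, the basic formulation has ratio $O(K)$. The lower bounds use vehicle-dependent costs or vehicle-dependent forbidden arcs.

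**Keywords:** Team Orienteering Arc Routing Problem, Multi-vehicle, Extended Formulations, Integrality Gap, Inapproximability.

## 1 Introduction

Many exact algorithms for multi-vehicle arc routing are developed in the same way. The constraints limiting each route are set aside, the remaining polyhedron is studied, and its inequalities are used as cutting planes. New families of inequalities keep being found, so it is natural to ask how close to the polyhedron this process can get.

Suppose, for instance, that full loads with fixed departure times are to be shared among $K$ carriers, each with its own costs and its own permitted connections. Since time moves forward, every cycle of the network passes through the depot. With one carrier this is a network flow problem. Any difficulty that appears with several carriers is therefore caused by the assignment of the customers.

Archetti et al. [2] introduce the TOARP and study the polyhedron $\mathcal P$ of its solutions without time limits. They show that most inequalities of their formulation induce facets under mild conditions, and they add K-C and path-bridge inequalities, both for single vehicles and aggregated over sets of vehicles. A similar approach is taken in [4] for a windy problem. Later work on the TOARP includes column generation [20] and formulations for undirected graphs [22]. We are not aware of a published worst-case analysis of the relaxations of $\mathcal P$, in the sense of Goemans [12].

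The closest results come from scheduling and covering. Vehicle scheduling with two depots is NP-hard [5]. Vertex cover in $K$-partite $K$-uniform hypergraphs is easily written as an optimization problem over $\mathcal P$. Its integrality gap is $K/2$ [1], and under the Unique Games Conjecture no better factor can be achieved in polynomial time unless P = NP [13]. Mizutani [17] shows that $K/2$ remains the right factor for allocating items among $K$ agents with arbitrary monotone submodular costs. For two vehicles, these covering bounds give nothing.

In this paper we show that the exact threshold on networks whose cycles all contain the depot is $K$. The basic formulation attains it (Theorem 1). For fixed $K$, beating it by any constant requires weakly exponential size (Theorem 3), and is NP-hard under the Unique Games Conjecture (Theorem 4). In particular, a polyhedron with a linear-size exact description for one vehicle has no polynomial-size $1.99$-approximation for two. These are statements about $\mathcal P$ under vehicle-dependent objectives. They do not bound the root gap of the profit objective with identical vehicles.

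The step from $K/2$ to $K$ comes from placing many covering problems in series, so that a vehicle pays the maximum of its requirements rather than their sum. This cost is not submodular. The other ingredients are adapted from earlier work. The use of biased set families and their cores is due to Dinur and Safra [8] and Khot and Regev [15], and families with different biases appear in [13]. The route from the Sherali–Adams gaps of Charikar et al. [7] to bounds for general linear programs follows Bazzi et al. [3]. We use the lifting theorem of Kothari et al. [16] for that purpose.

Section 2 gives the definitions and Section 3 the upper bounds. The hard networks are built in Section 4, and the lower bounds are proved in Section 5. Section 6 contains some conclusions.

## 2 The polyhedron and its relaxations

Let $G=(V,A)$ be a strongly connected directed graph with depot $1$. The *customers* are the required arcs $A_R$ and the optional arcs $A'$. We write $[n]=\{1,\dots,n\}$. Variable $x^k_a$ counts the traversals of arc $a$ by vehicle $k$, and $y^k_a$ indicates whether $k$ services customer $a$. Without time limits, the constraints of [2] are $x,y\ge0$ and

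$$\sum_j x^k_{ij}=\sum_j x^k_{ji}\qquad i\in V,\ k\in[K],\tag{1}$$

$$\sum_{i\notin S,\ j\in S}x^k_{ij}\ge y^k_a\qquad S\subseteq V\setminus\{1\},\ a\text{ a customer with both ends in }S,\ k\in[K],\tag{2}$$

$$x^k_a\ge y^k_a\qquad a\in A_R\cup A',\ k\in[K],\tag{3}$$

$$\sum_k y^k_a=1\qquad a\in A_R,\tag{4}$$

$$\sum_k y^k_a\le1\qquad a\in A'.\tag{5}$$

They define a polyhedron $\mathcal L$, the *basic formulation*. A *solution* is an integer point of $\mathcal L$, and $\mathcal P$ is the convex hull of the solutions.

For costs $c=(c^k_a)\ge0$, let $\operatorname{opt}(c)$ be the minimum of $cx=\sum_{k,a}c^k_ax^k_a$ over $\mathcal P$. A *relaxation* is a polyhedron $\mathcal R\supseteq\mathcal P$. It *has ratio* $\alpha$ if

$$\operatorname{opt}(c)\le\alpha\, cx\qquad\text{for all }c\ge0\text{ and all }(x,y)\in\mathcal R.$$

Its *size* is the least number of inequalities in a linear system that projects onto it. The system may have any additional variables and equations, and it need not be efficiently computable from $G$.

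A *trip* is a directed cycle through the depot. We call $G$ *acyclic* if every directed cycle is a trip. In that case every circulation is a nonnegative combination of trips. A trip that uses an arc inside $S$ must enter $S$, so (2) follows from (1) and (3). Hence $\mathcal L$ has size $O(K|A|)$ on acyclic networks.

## 3 The strength of the basic formulation

**Theorem 1** *If $G$ is acyclic and $(x,y)\in\mathcal L$, then $(Kx,y)\in\mathcal P$. In particular, $\mathcal L$ has ratio $K$.*

**Proof:** The circulations between $\lfloor Kx^k\rfloor$ and $\lceil Kx^k\rceil$ form an integral polytope. So there is a random integer circulation $X^k$ with mean $Kx^k$ and with $\Pr[X^k_a\ge1]=\min\{1,Kx^k_a\}$ for every arc $a$. Define all the $X^k$ on one atomless probability space.

Fix a customer $a$, and number the vehicles so that $y^1_a\le\dots\le y^K_a$. Then

$$y^1_a+\dots+y^k_a\le\min\{1,Ky^k_a\}\le\Pr[X^k_a\ge1].$$

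We can therefore choose, for $k=1,\dots,K$ in turn, pairwise disjoint events $E^k_a\subseteq\{X^k_a\ge1\}$ of probability $y^k_a$. Let $Y^k_a$ be the indicator of $E^k_a$. The vector $(X,Y)$ takes finitely many values, is a solution with probability one, and has mean $(Kx,y)$. ♦

**Note 1** The factor $K$ can be attained in polynomial time by threshold rounding, as in [11]. Assign each required arc to a vehicle with $y^k_a\ge1/K$. For each vehicle, compute a cheapest integer circulation covering its arcs. Vehicle $k$ then pays at most $Kc^kx^k$.

**Note 2** For $K=1$, Theorem 1 gives $\mathcal L=\mathcal P$. For any $K$ and $\Omega\subseteq[K]$, the sum $\sum_{k\in\Omega}(x^k,y^k)$ thus lies in the one-vehicle polyhedron with all customers optional. Hence, on acyclic networks, $\mathcal L$ implies all disaggregate and aggregate K-C and path-bridge inequalities. Summing over all vehicles also shows that $\mathcal L$ gives the exact optimum when $c^1=\dots=c^K$.

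**Theorem 2** *There is an absolute constant $\rho$ such that $\mathcal L$ has ratio $\rho K$ on every network.*

**Proof:** We use two known results.

- In an Eulerian digraph, any vertex can be split off completely while preserving all local arc-connectivities among the other vertices [9].
- There is a constant $\rho$ with the following property. If a circulation sends at least one unit into every nonempty proper vertex set, then for any nonnegative costs some closed walk through all vertices costs at most $\rho$ times as much as the circulation [21].

Take a rational point $(x,y)$ minimizing $cx$ over $\mathcal L$, and assign the required arcs as in Note 1. Fix $k$, and subdivide each arc assigned to $k$ by a *terminal*. Let $S$ contain the terminal of an arc $a$ but not the depot. The circulation $Kx^k$ sends at least one unit into $S$. This follows from (1) and (3) if an end of $a$ lies outside $S$, and from (2) otherwise.

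Scale to integers, split off all vertices except the depot and the terminals, and scale back. The second result, applied with shortest-path costs, gives a closed walk through the depot and all terminals of cost at most $\rho Kc^kx^k$. These $K$ walks form a solution. ♦

## 4 A family of hard networks

### 4.1 Lane networks

A *lane network* is specified by the following data:

- an ordered finite set $Q$ of *stages* and a finite set $U$ of *blocks*;
- disjoint nonempty finite sets $\Lambda(k,u,q)$ of *lanes*, for $k\in[K]$, $u\in U$ and $q\in Q$;
- a set of customers, each a tuple $(\ell_1,\dots,\ell_K)$ with $\ell_k\in\Lambda(k,u_k,q)$, where the blocks may differ but the stage is common.

Each customer becomes a required arc with two new end vertices. Fix an order of the customers in each stage. For each pair $(k,u)$, create vertices $v_0,\dots,v_{|Q|}$, an *entry arc* $(1,v_0)$ and an exit arc $(v_{|Q|},1)$.

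If $q$ is the $j$-th stage, a lane $\ell\in\Lambda(k,u,q)$ becomes a path from $v_{j-1}$ to $v_j$ that traverses, in the fixed order, the customers containing $\ell$. Consecutive items on this path are joined by two arcs through a new vertex.

Every vertex lies on a trip. Away from the depot, every path moves forward through the stages and through the customer order. Thus the network is strongly connected and acyclic. If every vertex must be incident with a customer, as in [2], the remaining arcs can be declared optional without affecting any argument below.

Let $A^k$ consist of the entry arcs, exit arcs and lane arcs of vehicle $k$. A solution is *proper* if $x^k$ vanishes outside $A^k$ for every $k$. The lanes of one vehicle are internally vertex-disjoint. Hence, in a proper solution:

- $x^k$ is constant along each lane of $k$;
- for every stage $q$, these constants, summed over $\Lambda(k,u,q)$, equal the flow on the entry arc of $(k,u)$;
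- for every customer $(\ell_1,\dots,\ell_K)$, some vehicle $k$ traverses $\ell_k$.

Conversely, nonnegative integer flows with these properties give a proper solution.

**Example.** Take one block. Let the stages be all vectors $(d_1,\dots,d_K)$ of positive integers with sum $d$. In such a stage vehicle $k$ has $d_k$ lanes, and all tuples are customers. Each trip costs $1$, and arcs outside $A^k$ are prohibitively expensive for $k$.

If the vehicles make $t_1,\dots,t_K$ trips with $\sum t_k\le d-K$, some stage has $d_k>t_k$ for all $k$, and one of its customers is missed. So the optimum exceeds $d-K$. In $\mathcal L$, each vehicle can spread $d/K^2$ units evenly over its lanes in every stage. A customer then receives $(d/K^2)\sum_k1/d_k\ge1$ units, and the total cost is $d/K$. The gap tends to $K$ as $d$ grows.

Enumerating the vectors $(t_1,\dots,t_K)$ would solve this example. The rest of the section produces the same gap in a form that no small relaxation can remove.

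### 4.2 Stages and cores

Fix $K\ge2$ and a rational $\varepsilon\in(0,1/10]$, and put $h=\lceil8K^2/\varepsilon\rceil$. From now on the set of stages, in any order, is

$$Q=\Big\{q\in\{\tfrac2h,\tfrac3h,\dots,\tfrac{h-1}h\}^K:\ \sum_kq_k\ge1+\tfrac Kh\Big\}.$$

**Lemma 1** *If $t_1,\dots,t_K\ge0$ and $\sum_kt_k\le(1-\varepsilon)K^2$, there is a stage $q$ with $q_kt_k\le1-\varepsilon/4$ for all $k$.*

**Proof:** Let $t'_k=t_k+\varepsilon K/2$ and $H=\sum_k1/t'_k$. Since $\sum t'_k\le(1-\varepsilon/2)K^2$, the Cauchy–Schwarz inequality gives $1/H\le1-\varepsilon/2$. Also $H\le2/\varepsilon$.

The numbers $\gamma_k=1/(Ht'_k)$ sum to $1$, and each is at least $\varepsilon/(2K^2)\ge4/h$. Each is therefore at most $1-4/h$. Put $q_k=(\lceil h\gamma_k\rceil+1)/h$. Then $\gamma_k+1/h\le q_k\le\gamma_k+2/h$, so $q\in Q$. Finally,

$$q_kt_k\le1/H+2K^2/h\le1-\varepsilon/4.\qquad ♦$$

Let $\mu_p$ be the distribution of a subset of $[r]$ that contains each element independently with probability $p$. Given a family $\mathcal I\subseteq2^{[r]}$, call $i$ *pivotal* for $S$ if exactly one of $S\setminus\{i\}$ and $S\cup\{i\}$ is in $\mathcal I$. Let $\operatorname{Inf}^p_i$ be the $\mu_p$-probability that $i$ is pivotal. We use two standard results (see [18, Sections 8.4 and 10.3]).

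- **Margulis–Russo formula.** If $\mathcal I$ is closed under taking subsets, then $\frac{d}{dp}\mu_p(\mathcal I)=-\sum_i\operatorname{Inf}^p_i$.
- **Friedgut's theorem [10].** For every $\eta>0$ there is an integer $j_0=j_0(h,\eta)\ge1$, independent of $r$, with the following property. If $1/h\le p\le1-1/h$ and $\sum_i\operatorname{Inf}^p_i\le h$, there are a set $J$ with $|J|\le j_0$ and a family $\mathcal J$, membership in which depends only on $S\cap J$, such that $\mu_p(\mathcal I\triangle\mathcal J)\le\eta$.

The next lemma adapts the core argument of [15] to $K$ families with different biases.

**Lemma 2** *There is $\tau=\tau(K,\varepsilon)$ such that the following holds for every $r$. To each $q_0\in\{2/h,\dots,(h-1)/h\}$ and each family $\mathcal I\subseteq2^{[r]}$ with $\mu_{q_0}(\mathcal I)\ge\varepsilon/4$, one can assign a core $C(\mathcal I,q_0)\subseteq[r]$ of at most $\tau$ elements, with this property. Let $q\in Q$, let $\mu_{q_k}(\mathcal I_k)\ge\varepsilon/4$ for all $k$, and let $\sigma_1,\dots,\sigma_K$ be permutations of $[r]$ such that*

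$$\bigcap_k\sigma_k^{-1}\big(C(\mathcal I_k,q_k)\big)=\emptyset.$$

*Then there are $S_k\in\mathcal I_k$ with $\bigcup_k\sigma_k^{-1}(S_k)=[r]$.*

**Proof:** We may replace each family by its closure under subsets. This does not decrease its measure, and the sets found can afterwards be enlarged to members of the original families.

We first define the core. By the Margulis–Russo formula and the mean value theorem, some $p\in[q_0-1/h,q_0]$ has $\sum_i\operatorname{Inf}^p_i\le h$. Moreover $\mu_p(\mathcal I)\ge\varepsilon/4$. Apply Friedgut's theorem with $\eta=\varepsilon/(16K+4)$. Then $\mu_p(\mathcal J)\ge4K\eta$ and $\mu_p(\mathcal J\setminus\mathcal I)\le\eta$. So some $B\subseteq J$ satisfies

$$\Pr_{S\sim\mu_p}[S\notin\mathcal I\mid S\cap J=B]\le\frac1{4K}.\tag{6}$$

Put $\lambda=1/(4K^2j_0h^{Kj_0})$ and

$$C(\mathcal I,q_0)=J\cup\{i:\operatorname{Inf}^p_i\ge\lambda\}.$$

This set has at most $\tau=j_0+h/\lambda$ elements.

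Now take $K$ families as in the statement, with their data $p_k,J_k,B_k,C_k$. After applying $\sigma_k^{-1}$ to the $k$-th family and its data, we may assume that every $\sigma_k$ is the identity. Let $Z=\bigcup_kJ_k$, so that $|Z|\le Kj_0$.

Since $\sum_kp_k\ge1$, a circle of length $1$ can be covered by arcs of lengths $p_1,\dots,p_K$. For each $i\in[r]$ choose an independent uniform point of the circle, and put $i$ in $W_k$ when that point lies on the $k$-th arc. Then $W_k\sim\mu_{p_k}$ and $\bigcup_kW_k=[r]$. Define

$$W'_k=(W_k\setminus J_k)\cup B_k,\qquad S_k=W'_k\cup(Z\setminus C_k).$$

By (6), $\Pr[W'_k\notin\mathcal I_k]\le1/(4K)$. Pass from $W'_k$ to $S_k$ by adding the elements of $Z\setminus C_k$ one at a time. Before each addition, the current set has distribution $\mu_{p_k}$ conditioned on the values of at most $Kj_0$ coordinates. The conditioning event has probability at least $h^{-Kj_0}$, and the next element lies outside $C_k$. That element is therefore pivotal with probability at most $h^{Kj_0}\lambda$. It follows that

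$$\Pr[S_k\notin\mathcal I_k]\le\frac1{4K}+Kj_0h^{Kj_0}\lambda=\frac1{2K}.$$

Thus in some outcome $S_k\in\mathcal I_k$ for all $k$. An element outside $Z$ lies in some $W_k$, and hence in $S_k$. An element of $Z$ lies outside some $C_k$, and hence in that $S_k$. ♦

### 4.3 The network $G(n,r)$

Put $\tau_*=K|Q|\tau$ and $s=\lceil2\tau_*^3/\varepsilon^2\rceil$. These constants depend only on $K$ and $\varepsilon$. Given a set $[n]$ of *variables* and a set $[r]$ of *labels*, let $N=h^r\,h!$. The lane network $G(n,r)$ is defined as follows.

- The blocks are all sequences $u=((w_1,\pi_1),\dots,(w_s,\pi_s))$, where $w_j\in[n]$ and $\pi_j$ is a permutation of $[r]$.
- For each $S\subseteq[r]$, the set $\Lambda(k,u,q)$ contains $N\mu_{q_k}(S)/q_k$ lanes of *type* $S$. This number is a positive integer.
- Lanes $\ell_k\in\Lambda(k,u_k,q)$ of types $S_k$, $k\in[K]$, form a customer if there are a variable $w$ and permutations $\sigma_1,\dots,\sigma_K$ such that $(w,\sigma_k)$ is an entry of $u_k$ for every $k$, and $\bigcup_k\sigma_k^{-1}(S_k)=[r]$.

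There are $N/q_k\le hN$ lanes in $\Lambda(k,u,q)$. For each label $i$, exactly $N$ of them have a type containing $i$. For fixed $K$, $\varepsilon$ and $r$, the network can be built in time polynomial in $n$.

A *unique game* $\Gamma$ is a nonempty list of constraints $(v,w,\pi)$, where $v\ne w$ are variables and $\pi$ is a permutation of $[r]$. A labelling $z:[n]\to[r]$ satisfies the constraint if $z(v)=\pi(z(w))$. Let $\operatorname{val}(z)$ be the fraction of constraints satisfied by $z$, and let $\operatorname{val}(\Gamma)$ be its maximum.

The game affects only the costs. Choose a uniform constraint and let $v$ be its first variable. Then choose $s$ constraints $(v,w_j,\pi_j)$ independently and uniformly among those with first variable $v$. Each of them is marginally uniform in $\Gamma$. Let $\omega$ be the distribution of the block $((w_1,\pi_1),\dots,(w_s,\pi_s))$. Define $c=c_\Gamma$ by

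$$c^k_a=\begin{cases}\omega(u)/N&\text{if $a$ is the entry arc of }(k,u),\\0&\text{if $a$ is any other arc of }A^k,\\K^2&\text{if }a\notin A^k.\end{cases}$$

Under a labelling $z$, the entry $(w_j,\pi_j)$ *suggests* the label $\pi_j(z(w_j))$. A block is *consistent* if all its entries suggest the same label. Let $\beta(z)$ be the $\omega$-probability of an inconsistent block. A sampled block is consistent whenever its $s$ constraints are satisfied, so

$$\beta(z)\le s\,(1-\operatorname{val}(z)).\tag{7}$$

**Lemma 3** *For each labelling $z$ there is a proper solution $(x(z),y(z))$, not depending on $\Gamma$, in which every vehicle has cost $1+(h-1)\beta(z)$.*

**Proof:** If block $u$ is consistent with label $i$, each vehicle makes $N$ trips through it. In every stage it uses exactly the lanes whose type contains $i$. If $u$ is inconsistent, each vehicle makes $hN$ trips through it and uses all its lanes there. The cost is as stated.

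Consider a customer, with $w$ and $\sigma_1,\dots,\sigma_K$ as in its definition. For some $k$ we have $\sigma_k(z(w))\in S_k$. Either $u_k$ is inconsistent, or its label is $\sigma_k(z(w))$. In both cases vehicle $k$ traverses $\ell_k$ and can service the customer. ♦

**Lemma 4** *If $\operatorname{val}(\Gamma)<1/(4s)$, every solution costs more than $(1-\varepsilon)^2K^2$.*

**Proof:** Suppose that a solution costs at most $(1-\varepsilon)^2K^2$. It is then proper. Let $Nt_{k,u}$ be its flow on the entry arc of $(k,u)$, so that its cost is $\sum_k\mathbb E_{u\sim\omega}\,t_{k,u}$.

Let $\mathcal I(k,u,q)$ be the family of types of the unused lanes in $\Lambda(k,u,q)$. All lanes of the other types are used, and at most $Nt_{k,u}$ lanes are used. Hence

$$\mu_{q_k}(\mathcal I(k,u,q))\ge1-q_kt_{k,u}.\tag{8}$$

Let $C(u)$ be the union of the cores $C(\mathcal I(k,u,q),q_k)$ over all $k$ and $q$ for which this measure is at least $\varepsilon/4$. Then $|C(u)|\le\tau_*$.

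*The cores often intersect.* Consider a block drawn from $\omega$ together with a uniform position in $[s]$. Draw $w$ from the distribution of the variable at that position. Then draw $K$ independent block–position pairs, each conditioned on having variable $w$ at its position. Call the blocks $u_k$ and the selected entries $(w,\sigma_k)$.

Each $u_k$ has distribution $\omega$. By Markov's inequality, with probability at least $\varepsilon$,

$$\sum_kt_{k,u_k}\le(1-\varepsilon)K^2.$$

When this happens, Lemma 1 and (8) give a stage $q$ with $\mu_{q_k}(\mathcal I(k,u_k,q))\ge\varepsilon/4$ for all $k$. The sets $D_k=\sigma_k^{-1}(C(u_k))$ must then have a common element. Otherwise Lemma 2 would give $K$ unused lanes forming a customer.

*A first labelling.* Given $w$, the sets $D_1$ and $D_2$ are independent, and $|D_2|\le\tau_*$. Therefore

$$\Pr[D_1\cap D_2\ne\emptyset\mid w]\le\tau_*\max_i\Pr[i\in D_1\mid w].$$

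Let $z(w)$ attain this maximum, and label variables of probability zero arbitrarily. Then $\Pr[\sigma_1(z(w))\in C(u_1)]\ge\varepsilon/\tau_*$.

Let $\varphi_i(u)$ be the fraction of the entries of $u$ that suggest $i$ under $z$. We have shown that $\mathbb E_u\sum_{i\in C(u)}\varphi_i(u)\ge\varepsilon/\tau_*$. By the Cauchy–Schwarz inequality,

$$\mathbb E_u\sum_i\varphi_i(u)^2\ge\frac1{\tau_*}\Big(\frac{\varepsilon}{\tau_*}\Big)^2\ge\frac2s.$$

The left-hand side is the probability that two independent uniform positions of $u$ suggest the same label. The positions coincide with probability $1/s$. Since the entries are exchangeable, the first two entries suggest the same label with probability at least $1/s$.

*A second labelling.* Given the variable $v$ used to sample the block, these two suggestions are independent and identically distributed. Their collision probability is at most the probability of their most likely value, which we call $z'(v)$. Other variables receive arbitrary values of $z'$. Thus at least a fraction $1/s$ of the constraints $(v,w,\pi)$ have $z'(v)=\pi(z(w))$.

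Give each variable its label under $z$ or under $z'$, independently and with equal probability. The expected fraction of satisfied constraints is at least $1/(4s)$, a contradiction. ♦

## 5 Lower bounds

Fix $K\ge2$ and $1\le\alpha<K$. Choose the constant $\varepsilon$ of Section 4 so small that

$$\alpha(1+\varepsilon)\le(1-\varepsilon)^2K.\tag{9}$$

### 5.1 The size of linear relaxations

We need two published results.

**Sherali–Adams gaps** ([7]; see also [3, Theorem 3.3]). Let $r$ be a power of $2$ and let $\zeta>0$. There is $\kappa>0$ such that, for infinitely many $n_0$, some unique game with $n_0$ variables and $r$ labels has the following properties. Its value is at most $3/(2r)$. Every set of at most $n_0^\kappa$ variables carries a distribution on its labellings, and these distributions are consistent under taking marginals. Under them, the constraints are satisfied with average probability at least $1-\zeta$.

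For $f:\{-1,1\}^m\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $d$ such that $f$ is a sum of nonnegative functions of at most $d$ coordinates each. The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it.

**Lifting theorem** ([16, Theorem 1.7]). There are constants $c_0,c_1>0$ and, for each $b$, a function $g:\{0,1\}^b\times\{0,1\}^b\to\{-1,1\}$ with the following property. If $f\ge0$ has mean $1$ and $b\ge c_1\log m$, then the matrix

$$M_f(\xi,\theta)=f\big(g(\xi_1,\theta_1),\dots,g(\xi_m,\theta_m)\big),\qquad\xi,\theta\in(\{0,1\}^b)^m,$$

has nonnegative rank at least $2^{c_0b(\deg_+(f+1/m)-8\deg f)}$.

**Theorem 3** *For every $K\ge2$ and $1\le\alpha<K$, there are $\delta>0$ and infinitely many acyclic networks on which every relaxation of $\mathcal P$ with ratio $\alpha$ has size at least $2^{|A|^\delta}$.*

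**Proof:** Choose $r=2^d>6s$ and $\zeta=\varepsilon/(2hs)$. Let $\Gamma_0$ be a Sherali–Adams gap instance with $n_0$ large. Its value is below $1/(4s)$. Encode each label by $d$ signs, so that labellings of $\Gamma_0$ are points of $\{-1,1\}^m$ with $m=dn_0$.

*A function of large nonnegative degree.* Define

$$F(z)=c_{\Gamma_0}x(z)-(1+\varepsilon)K=K\big((h-1)\beta(z)-\varepsilon\big).$$

Lemma 4 and (9) give $F>0$. Also $F\le Kh$ and $\deg F\le ds$.

The local distributions define a linear functional $\widetilde{\mathbb E}$. On a monomial involving at most $n_0^\kappa$ game variables it is the local expectation, and on the other monomials it is zero. By consistency, it equals the local expectation on every function of at most $n_0^\kappa$ game variables.

Inequality (7) is an average of pointwise inequalities involving at most $s+1$ variables each. Hence $\widetilde{\mathbb E}\beta\le s\zeta$, and so $\widetilde{\mathbb E}F\le-\varepsilon K/2$.

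Let $f$ be $F$ divided by its mean under the uniform distribution. Then $\widetilde{\mathbb E}f\le-\varepsilon/(2h)$, so $\widetilde{\mathbb E}(f+1/m)<0$ for large $n_0$. But $\widetilde{\mathbb E}$ is nonnegative on every nonnegative function of at most $n_0^\kappa$ coordinates. Thus $\deg_+(f+1/m)>n_0^\kappa$. With $b=\lceil c_1\log m\rceil$, the nonnegative rank of $M_f$ is at least

$$2^{c_0b(n_0^\kappa-8ds)}.\tag{10}$$

*Embedding the matrix in one network.* Take as variables the pairs $(w,\chi)$ with $w\in[n_0]$ and $\chi\in(\{0,1\}^b)^d$. Their number $n=n_02^{bd}$ is polynomial in $n_0$. Our network is $G(n,r)$.

Group the components of a row index $\xi$ and of a column index $\theta$ by game variable, as $\xi_w,\theta_w\in(\{0,1\}^b)^d$. Let $\Gamma_\xi$ be the copy of $\Gamma_0$ on the variables $(w,\xi_w)$. Let $z_\theta$ give the variable $(w,\chi)$ the label encoded by

$$\big(g(\chi_1,\theta_{w,1}),\dots,g(\chi_d,\theta_{w,d})\big).$$

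By Lemma 3, the matrix with entries

$$c_{\Gamma_\xi}\,x(z_\theta)-(1+\varepsilon)K\tag{11}$$

is a positive multiple of $M_f$.

*Factorization.* We finish with the standard argument of [23, 6]. Let $\mathcal R$ have ratio $\alpha$ and be the projection of a system with $\nu$ inequalities. By Lemma 4 and (9), the inequality $c_{\Gamma_\xi}x\ge(1+\varepsilon)K$ is valid for $\mathcal R$ for every $\xi$. By Farkas' lemma, its slack on the solutions of the system is a nonnegative combination of the constant $1$ and the $\nu$ slacks of the system. The coefficients depend only on $\xi$.

Each point $(x(z_\theta),y(z_\theta))$ lies in $\mathcal R$. Fix a solution of the system above it. The slacks there are nonnegative and depend only on $\theta$. Hence the matrix (11) has nonnegative rank at most $\nu+1$.

So $\nu+1$ is at least (10). Since $|A|$ is polynomial in $n_0$, the theorem follows. ♦

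**Note 3** The proof only needs $\mathcal R$ to contain the solutions of Lemma 3. In these, each vehicle makes at most $hN|U|\le h|A|$ trips. With unit travel times and time limit $T_{max}=h|A|^2$, they are all feasible for the TOARP. Imposing the limit cannot decrease the optimum. Theorem 3 therefore also holds for the convex hull of the time-limited solutions of these instances, whose relaxations may use the max-time inequalities of [2].

### 5.2 Bounds computable in polynomial time

Theorem 3 does not cover very large families of inequalities that can be separated efficiently. For these we use the Unique Games Conjecture [14]. It states that for all $\zeta,\gamma\in(0,1/2)$ there is $r$ such that it is NP-hard to distinguish unique games with $r$ labels and value at least $1-\zeta$ from those with value at most $\gamma$. A proof has been announced in the preprint [19]. We keep the statement as a hypothesis.

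**Theorem 4** *Assume the Unique Games Conjecture, and fix $K\ge2$ and $1\le\alpha<K$. Given an acyclic network, vehicle-dependent costs $c\ge0$ and a number $T$, it is NP-hard to distinguish between the following cases:*

*(i) there is a solution in which every vehicle has cost at most $T$;*

*(ii) every solution has total cost greater than $\alpha KT$.*

**Proof:** Take $\zeta=\varepsilon/(hs)$ and $\gamma=1/(5s)$, and let $r$ be given by the conjecture. This is legitimate because $s$ does not depend on $r$. Map a game $\Gamma$ with $n$ variables to the network $G(n,r)$, the costs $c_\Gamma$ and $T=1+\varepsilon$.

If $\operatorname{val}(\Gamma)\ge1-\zeta$, then (7) and Lemma 3 give (i). If $\operatorname{val}(\Gamma)\le\gamma$, then Lemma 4 and (9) give (ii). ♦

Suppose that the conjecture holds and P $\ne$ NP. By the ellipsoid method, no class of valid inequalities with polynomial encoding length and polynomial-time separation can then lower the ratio of $\mathcal L$ to $\alpha$ on all acyclic networks.

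The costs can also be read as the travel times of a heterogeneous fleet. Given an acyclic instance that is feasible with time limit $T$, we can add the time limits to $\mathcal L$ and apply Note 1 to obtain routes of duration at most $KT$. Under the same assumptions, no polynomial algorithm can guarantee $\alpha T$.

**Note 4** The vehicles differ only in the arcs that are prohibitively expensive for them, and the solutions of Lemma 3 never use such arcs. Both lower bounds therefore also hold for a single cost vector, common to all vehicles, on the face of $\mathcal P$ defined by $x^k_a=0$ for $a\notin A^k$. By Note 2, some distinction between the vehicles is necessary on acyclic networks.

## 6 Conclusions

For a fixed number $K$ of vehicles with vehicle-dependent costs, the basic TOARP formulation approximates the relaxed polyhedron within a factor $K$ on acyclic networks, and no polynomial-size linear program guarantees a smaller constant. Under the Unique Games Conjecture and P $\ne$ NP, the same is true of every polynomial-time bound. On arbitrary networks, the best ratio attainable in polynomial time lies, under these assumptions, between $K$ and $\rho K$.

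The hard networks are very large, and the results are compatible with the good performance of additional inequalities on benchmark instances. It remains open whether cycles avoiding the depot raise the threshold above $K$, and what the threshold is on bidirected networks when the costs of each vehicle are symmetric.
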